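# On the Hierarchy of Equivariant Temporal Graph Representations: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short proof of the theorem of Gao & Ribeiro (2022) that, with message-passing (1-WL) GNNs, *graph-then-time* is strictly less expressive than *time-and-graph*, which is strictly less expressive than *time-then-graph*. The proof rests on two observations: (a) if nodes keep everything they compute, then each step of a temporal network is a layer of a static network; and (b) if every node has one neighbor and all nodes have the same state, then a GNN cannot see who the neighbors are. The first gives an exact simulation. The second gives both separations from one example on two nodes, or on four if loops are forbidden. No outside result is used, and the proof covers exactly the numbers of nodes and snapshots for which the theorem is true.

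## 1. Introduction

A temporal graph network combines a graph neural network (GNN) with a recurrent neural network (RNN). The GNN can come first, the two can alternate, or the RNN can come first. The main theorem of Gao & Ribeiro (2022, Theorem 3.5) says that these three designs have strictly increasing expressivity.

Their proof has three parts. To simulate the second design by the third, it appeals to the Turing universality of RNNs and builds a static GNN with two working registers. These are overwritten and reset on a periodic schedule, and a two-case induction checks their contents. To separate these two designs, it quotes a Weisfeiler–Leman (WL) result on circular skip link graphs with seven nodes. The strictness of the remaining inequality is asserted from the definitions, without a separating example.

We keep their plan of simulating one snapshot at a time, but we overwrite nothing. There is then no schedule to define and no register contents to track. For the separations, we make the snapshots so simple that the output of every GNN layer can be written down.

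**Contributions.**

1. We prove the whole theorem, including exact simulation on all real attributes, from one identity and one example (Appendix A.1).
2. The example proves both strict inequalities for all $n\ge2$ nodes and $T\ge2$ snapshots, and for all $n\ge4$ on undirected loop-free graphs. These ranges are best possible.

## 2. *Graph-then-time*, *Time-and-graph* and *Time-then-graph*

**Background.** We use the models of Gao & Ribeiro (2022).

**Definition 2.1** (Temporal graph). A temporal graph on nodes $1,\dots,n$ and times $1,\dots,T$ consists of node attributes $X_{i,t}\in\mathbb R^p$ and edge attributes $A_{i,j,t}\in\mathbb R^p$, where $p\ge1$ and the edge attribute $0$ marks an absent edge. The set of all temporal graphs is $\mathbb T_{n,T,p}$.

In *snapshot* $t$, node $i$ has the neighbors $\mathcal N_t(i)=\{j:A_{i,j,t}\ne0\}$. In the *aggregated graph*, it has the neighbors $\mathcal N(i)=\bigcup_t\mathcal N_t(i)$, and the attributes are the histories $X_{i,\le T}$ and $A_{i,j,\le T}$.

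An *array* $Z$ has one row $Z_i$ for each node. We write $X_t$ and $A_t$ for the attributes of snapshot $t$. On a static graph with neighborhoods $N(i)$ and edge attributes $E_{i,j}$, a *layer* maps $Z$ to the array

$$
Z'_i=\mathrm{UPDATE}\Big(Z_i,\ \sum_{j\in N(i)}\mathrm{MSG}(Z_i,Z_j,E_{i,j})\Big).\tag{1}
$$

A *1-WL GNN*, or simply a GNN, is a finite composition of layers. An RNN reads $s_1,\dots,s_T$ by the rule $h_t=\mathrm{Cell}(s_t,h_{t-1})$ from $h_0=0$, and returns $h_T$. As in the original paper, MSG, UPDATE and Cell are arbitrary functions, and depths and dimensions are free.

***Time-and-graph.*** These representations start from $H_0=0$ and return $H_T$, where

$$
H_t=\mathrm{Cell}\big(\mathrm{GNN}_{\rm in}(X_t,A_t),\ \mathrm{GNN}_{\rm rc}(H_{t-1},A_t)\big).\tag{2}
$$

Both GNNs have $L$ layers, and Cell acts row by row.

***Graph-then-time.*** These representations omit the second GNN:

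$$
H_t=\mathrm{Cell}\big(\mathrm{GNN}_{\rm in}(X_t,A_t),\ H_{t-1}\big).\tag{3}
$$

***Time-then-graph.*** These representations encode each node history by one RNN and each edge history by another. They then run a GNN on the aggregated graph, with the encodings as attributes.

## 3. Expressivity of the Three Frameworks

We regard each framework as a set of functions from temporal graphs to arrays.

**Definition 3.1** (Strictly more expressive). A function $f$ *separates* $G$ and $G'$ if $f(G)$ and $f(G')$ differ even up to reordering of rows. A family $\mathcal F$ is *blind* to this pair if $f(G)=f(G')$ for all $f\in\mathcal F$. We write $\mathcal F_2\precneqq\mathcal F_1$ if $\mathcal F_2\subseteq\mathcal F_1$ and some member of $\mathcal F_1$ separates a pair to which $\mathcal F_2$ is blind.

Exact simulation and a separating pair are the two conclusions of the original proof.

**Theorem 3.2** (Temporal 1-WL hierarchy). *Let $n\ge2$, $T\ge2$ and $p\ge1$. With 1-WL GNNs, on $\mathbb T_{n,T,p}$,*

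$$
\textit{graph-then-time}\ \precneqq\ \textit{time-and-graph}\ \precneqq\ \textit{time-then-graph}.
$$

*The separating pairs are undirected and have all entries in $\{0,1\}$. If $n\ge4$, they can be taken loop-free.*

The proof is in Appendix A.1.

Gao & Ribeiro's formal definition compares the sizes of *identifiable sets*, that is, the numbers of values that representations take. With unrestricted real attributes this count cannot give a strict inequality, since the *graph-then-time* function $H_T=X_T$ already takes continuum many values. Over a finite alphabet, such as the floating-point numbers, the counting form follows from Theorem 3.2.

**Corollary 3.3** (Counting form). *Let $n,T\ge2$, and let $\mathcal U\subseteq\mathbb T_{n,T,p}$ consist of the graphs with entries in a fixed finite set containing $0$ and $1$. For either inequality $\mathcal F_2\precneqq\mathcal F_1$ of Theorem 3.2, there is $f_1\in\mathcal F_1$ such that $|f_2(\mathcal U)|<|f_1(\mathcal U)|$ for all $f_2\in\mathcal F_2$. Values may be counted as arrays or as multisets of rows.*

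The original statement leaves the ranges of $n$ and $T$ implicit. Ours cannot be enlarged.

**Proposition 3.4** (Sharpness). *Neither strict inequality holds if $T=1$ or $n=1$. On undirected loop-free graphs, neither holds if $n\le3$.*

These two supplements are proved in Appendices A.2 and A.3. Neither is used in the proof of the theorem.

## 4. Related Work

**Proofs of the hierarchy.** The theorem, the use of RNNs to copy histories, and the idea of simulating snapshots in turn are due to Gao & Ribeiro (2022). Kotoge et al. (2025) revisit the hierarchy for EEG graphs. They cite the original simulation, give an example with node features for the second inequality, and again argue the first from the form of the definitions. We know of no earlier separating pair for the first inequality.

**Small examples.** The closest example is due to Chen & Wang (2023, Figure 1). They compare two equal matchings on four nodes with two disjoint ones, in order to limit multi-relational GNNs, and they go on to compare temporal architectures. With relations read as times, theirs is our four-node pair for the second inequality at $T=2$. We add the two-node version, and the observation that marking half of the nodes yields the first inequality as well.

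**WL tests and logics.** Souza et al. (2022) and Wałęga & Rawson (2025) characterize temporal message passing by WL tests. Souza et al. also show that sufficient depth can replace memory. Sälzer et al. (2025) study *time-and-graph* through product logics. Our proof needs none of these characterizations.

**Familiar ideas.** Keeping all earlier outputs is the device of densely connected networks (Huang et al., 2017). That identical nodes with identical surroundings remain identical is the classical symmetry argument for anonymous networks (Angluin, 1980).

## 5. Conclusion

The inclusions hold because a layer on a snapshot is a layer on the aggregated graph with some messages set to zero. Each strict inequality comes from a question that a node can ask about its current neighbor. *Graph-then-time* cannot tell whether that neighbor had the same attribute as the node one step ago. *Time-and-graph* can tell this, but cannot in general tell whether the neighbor is the same node as one step ago. *Time-then-graph* can tell both.

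## A. Proofs

### A.1. Temporal 1-WL Hierarchy

*Proof of Theorem 3.2.* **Roadmap:** We prove the inclusions, describe one example, and read both separations from it.

**The inclusions.** Equation (3) is Equation (2) with $\mathrm{GNN}_{\rm rc}$ the identity. This gives the first inclusion.

For the second, fix a *time-and-graph* representation. Take both RNNs of the *time-then-graph* model to be the shift register

$$
\big(s,(u_1,\dots,u_T)\big)\mapsto(u_2,\dots,u_T,s),
$$

so that its GNN receives the histories unchanged.

List the arrays that (2) computes, in order. Each is the output of Cell or of one layer on one snapshot. Let the state of node $i$ be its history $X_{i,\le T}$ followed by its rows of all arrays computed so far. Then appending the next array is a layer on the aggregated graph. For Cell, the new row is a function of the node's own state. For a layer applied to an array $Z$ on snapshot $t$, the row $Z_i$ is stored in the state or is the constant $0$, and the required sum is

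$$
\sum_{j\in\mathcal N_t(i)}\mathrm{MSG}(Z_i,Z_j,A_{i,j,t})
=\sum_{j\in\mathcal N(i)}\mathbf 1[A_{i,j,t}\ne0]\;\mathrm{MSG}(Z_i,Z_j,A_{i,j,t}).\tag{4}
$$

The summand on the right is a function of the two states and the edge history, as (1) requires. Compose these layers, and let the last one return only its new array, which is $H_T$.

**The example.** We place scalars in the first coordinate of $\mathbb R^p$ and give every edge the attribute $1$. Take undirected edge sets $P,Q$ and an array $x$ from either row of the table.

| Nodes | $P$ | $Q$ | $x$ |
|---|---|---|---|
| $1,2$ | a loop at each node | $\{1,2\}$ | $(1,0)$ |
| $1,2,3,4$ | $\{1,2\},\{3,4\}$ | $\{1,3\},\{2,4\}$ | $(1,1,0,0)$ |

Each node has exactly one neighbor in $P$, with the same value of $x$, and exactly one in $Q$, with the opposite value. For $y\in\{x,0\}$ and $B\in\{P,Q\}$, define the temporal graph $G(y,B)$ as follows:

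- its edges are $P$ before time $T$, and $B$ at time $T$;
- its node attributes are $y$ at time $T-1$, and $0$ at all other times.

Call an array *constant* if all its rows are equal. On either $P$ or $Q$, a layer sends the constant array with row $z$ to the constant array with row $\mathrm{UPDATE}(z,\mathrm{MSG}(z,z,1))$. Hence:

> $(\ast)$ A GNN sends a constant array to a constant array, and to the same one on $P$ as on $Q$.

Run (2) or (3) on $G(y,P)$ and on $G(y,Q)$. The two runs have the same $H_{T-1}$, because the graphs agree before time $T$. They also have the same $\mathrm{GNN}_{\rm in}(X_T,A_T)$, by $(\ast)$ and $X_T=0$.

**The first inequality is strict: take $y=x$.** In (3), these two arrays determine $H_T$, so *graph-then-time* is blind to the pair. On the other hand, the recurrence

$$
H_{i,t}=X_{i,t}+\sum_{j\in\mathcal N_t(i)}|H_{i,t-1}-H_{j,t-1}|
$$

has the form (2) and gives $H_{T-1}=x$. It therefore returns $0$ at every node of $G(x,P)$ and $1$ at every node of $G(x,Q)$.

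**The second inequality is strict: take $y=0$.** Now $H_0$ and all $X_t$ are constant, so every $H_t$ in (2) is constant by $(\ast)$. By $(\ast)$ again, the two runs also have the same $\mathrm{GNN}_{\rm rc}(H_{T-1},A_T)$. Thus *time-and-graph* is blind to the pair. On the other hand, a *time-then-graph* layer with $\mathrm{MSG}=1$ computes the degree $|\mathcal N(i)|$. This is $1$ at every node of $G(0,P)$ and $2$ at every node of $G(0,Q)$.

For larger $n$, add isolated nodes with zero attributes. They affect no other node and receive the same output in both graphs of a pair. ∎

**Remark on depth.** The simulation can be given the depth $TL$ of the original construction. Append the $l$-th layer outputs of $\mathrm{GNN}_{\rm in}$ and $\mathrm{GNN}_{\rm rc}$ together, by concatenating their messages. Then merge each Cell step, which needs no messages, into the preceding update. Our states are wider than the original ones, but the theorem places no bound on width.

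**Remark on components.** The indicator in (4) is discontinuous. The original construction uses it implicitly, when it restricts a sum to one snapshot. On a finite domain, each component is evaluated at finitely many points, so a ReLU network can replace it exactly: project these points injectively to a line and interpolate piecewise linearly. Hence on the domains of Corollary 3.3 the theorem also holds with ReLU networks as components.

### A.2. Counting Form

*Proof of Corollary 3.3.* Since $\mathcal U$ is finite, we can choose $f\in\mathcal F_2$ with the largest number of values on $\mathcal U$. By Theorem 3.2, $f\in\mathcal F_1$, and some $g\in\mathcal F_1$ separates two graphs of $\mathcal U$ on which $f$ agrees.

The row-wise concatenation $f_1=(f,g)$ lies in $\mathcal F_1$: run the two networks on disjoint coordinates, padding the shallower GNNs with identity layers. Dropping the coordinates of $g$ maps $f_1(\mathcal U)$ onto $f(\mathcal U)$. The separated pair shows that this map is not injective, so $|f(\mathcal U)|<|f_1(\mathcal U)|$. ∎

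### A.3. Sharpness

*Proof of Proposition 3.4.* If $T=1$, the aggregated graph is the only snapshot. In a *time-then-graph* model, the node RNN is then a layer without messages, and the edge RNN can be absorbed into each MSG. The model has the form (3) with $\mathrm{Cell}(s,h)=s$, so the three families coincide.

In the other cases, let $\mathrm{GNN}_{\rm in}$ return $(X_{i,t},d_{i,t})$, where $d_{i,t}=\sum_jA_{i,j,t}$, and let Cell be a shift register. The output determines all edge attributes:

- for $n=1$, we have $A_{1,1,t}=d_{1,t}$;
- for an undirected loop-free graph with $n=2$, we have $A_{1,2,t}=d_{1,t}$;
- for such a graph with $n=3$, we have $2A_{i,j,t}=d_{i,t}+d_{j,t}-d_{k,t}$ whenever $\{i,j,k\}=\{1,2,3\}$.

This *graph-then-time* representation is injective and belongs to all three families. So none of them is blind to a pair of distinct graphs. ∎

### A.4. Stronger GNNs on the Same Example

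For the four-node example, $(\ast)$ holds for every permutation-equivariant map from attributed graphs to arrays. Indeed, the automorphisms of $P$ are transitive on the nodes, so a constant input gives a constant output. Since $Q$ is a relabeling of $P$, the output on $Q$ is the same.

Thus *time-and-graph* remains blind to the non-isomorphic graphs $G(0,P)$ and $G(0,Q)$, however powerful its equivariant GNNs are. A separate claim of Gao & Ribeiro (2022, Theorem 3.6) is that *time-and-graph* becomes most expressive when its GNNs are most expressive. That claim therefore fails if the GNNs are deterministic equivariant node representations. This does not affect the 1-WL theorem proved above.
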